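\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\newtheorem{problem}{Problem}

\title{Random Graphs with Known Cliques and Quantum Advantage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time quantum algorithm that samples a graph from
$G(n,1/2)$ together with all of its maximum cliques, to any fixed
inverse-polynomial error in total variation. More generally, it lists
all cliques and independent sets of size $k$ whenever their expected
number is at most $n^{2-\delta}$. The algorithm holds the graph in
superposition and counts cliques in the Fourier basis, where the state
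stays concentrated on sparse graphs. We then show that an efficient
classical sampler for a random graph and its clique number, even with a
small constant error, would give nondeterministic circuits that accept
random graphs and reject graphs with a planted clique of size
$n^{1/2-\varepsilon}$. Nondeterministic hardness of planted clique
therefore implies a superpolynomial quantum advantage for approximate
sampling. Finally, we construct Ramsey graphs in quantum polynomial
time whose order is within any fixed factor $1-\gamma$ of Spencer's
bound $(\sqrt2/e)k2^{k/2}$. The fastest classical construction known to
us takes time $n^{\Theta(\log n)}$.
\end{abstract}

\tableofcontents

\section{Introduction}

Cliques in random graphs are an attractive place to look for quantum
advantage. They have no evident algebraic structure, and the evidence
for their classical hardness was gathered independently of quantum
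computing. The clique number $\omega(x)$ of a graph $x$ drawn from
$P_0=G(n,1/2)$ is about $2\log_2n$. Known polynomial-time algorithms
find cliques of only half that size, a gap noted by Karp~\cite{Karp}.
Let $P_1$ be the law obtained by adding a clique on
$\kappa=\lfloor n^{1/2-\varepsilon}\rfloor$ random vertices. The planted
clique conjecture asserts that no efficient classical algorithm
distinguishes $P_1$ from $P_0$.

Havlicek, Docter, and Khot~\cite{HDK} ask whether this hardness can be
turned into a quantum advantage. They show that detection is easy from
one supplied coherent sample. They also study the measurement that
separates graphs containing a clique from the rest, and observe that
implementing it on all inputs and for all clique sizes would put
$\mathrm{NP}$ in $\mathrm{BQP}$. Their separation relies on a quantum
input, and they leave detection from a classical graph open.

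We show that near the natural clique size, this measurement can be
implemented efficiently on the uniform superposition of all graphs. It
remains efficient on the states left by earlier measurements of the
same kind. The uniform superposition is easy to prepare, so we obtain
an advantage for tasks with classical input and classical output. The
classical lower bound uses planted-clique hardness against
nondeterministic circuits, an assumption of the type introduced by
Rudich~\cite{Rudich}.

\begin{conjecture}[Nondeterministic Planted Clique Conjecture]
\label{conj}
There is a fixed $0<\varepsilon<1/2$ for which no family of
polynomial-size nondeterministic circuits accepts $x\sim P_0$ with
probability $1-o(1)$ and $x\sim P_1$ with probability $o(1)$.
\end{conjecture}

A planted graph has an obvious witness. The conjecture says that a
null graph has none, even if soundness is required only against typical
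planted graphs. It is supported by lower bounds for
sum-of-squares~\cite{Barak} and regular resolution~\cite{Atserias}
proofs. It is not known to follow from the usual conjecture. Our
algorithms do not depend on it. We prove three results.

\paragraph{Sampling a graph with its cliques.}
Suppose the expected number of $k$-cliques is at most $n^{2-\delta}$,
and let $K(x)$ list the $k$-sets that are within a fixed number of edge
flips of a clique or an independent set. Theorem~\ref{thm:main} prepares
the normalized state $\sum_x\ket x\ket{K(x)}$ in polynomial time, to
any fixed inverse-polynomial error. In particular, a quantum computer
can sample a uniformly random graph together with all of its maximum
cliques (Corollary~\ref{cor:max}). A classical sampler can plant
cliques of its choice. What it appears unable to do is ensure that
there are no others.

\paragraph{Ramsey graphs near Spencer's bound.}
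A random graph has no clique or independent set of size $k$ up to
$n\sim k2^{k/2}/(e\sqrt2)$~\cite{Erdos}. Spencer~\cite{Spencer} doubled
this value using the Lov\'asz Local Lemma, and to our knowledge his is
still the best asymptotic lower bound on $R(k,k)$. Harris and
Srinivasan~\cite[Proposition~3.4]{HaSr} construct such graphs in
expected time $2^{k^2/8+o(k^2)}$. Theorem~\ref{thm:ramsey} reaches any
fixed fraction $1-\gamma$ of Spencer's bound, with high probability, in
quantum time $2^{O(k)}$. This is polynomial in the size of the output.

\paragraph{Quantum advantage from planted clique.}
Theorem~\ref{thm:hard} shows that under Conjecture~\ref{conj},
polynomial-size classical circuits cannot sample $(x,\omega(x))$ even
to a small constant error. Hence the conjecture implies
$\mathrm{SampBPP}\ne\mathrm{SampBQP}$ and
$\mathrm{FBPP}\ne\mathrm{FBQP}$.

\paragraph{Why coherence helps.}
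Project the uniform superposition onto the event that a set $C$ is a
clique, and apply a Hadamard gate to every edge qubit. The result is a
superposition of graphs with no edges outside $C$ and with typical
density $1/2$ inside it. In this basis $C$ is visible, so a register
holding $C$ can be erased. The terms for different sets $C$ can then be
added to, or subtracted from, the uniform superposition. Most of our
work goes into showing that this remains possible when nearly $n^2$
overlapping cliques are present.

\paragraph{Related work.}
Erasing an index to prepare a superposition was studied by Aharonov and
Ta-Shma~\cite{AT}. Erasure by decoding, combined with a Fourier
transform, underlies Regev's reduction~\cite{Regev}, the algorithm of
Yamakawa and Zhandry~\cite{YZ}, and decoded quantum
interferometry~\cite{DQI}; see also oblivious LWE sampling~\cite{DFS}.
Holding a random object in superposition and exploiting its sparse
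Fourier support is the idea of Zhandry's compressed
oracle~\cite{Zhandry}. Benedetti, Buhrman, and Weggemans~\cite{BBW} use
interference to turn a supplied superposition over a set into one over
its complement.

Known separations for approximate sampling rest on assumptions such as
the hardness of factoring, or on average-case $\#\mathrm P$-hardness
conjectures about quantum amplitudes~\cite{AA,BMS}. One-way functions
give an advantage in interactive protocols with an inefficient
verifier~\cite{MY}.

Haeupler, Saha, and Srinivasan~\cite{HSS} make the Local Lemma efficient
for superpolynomially many events when there is slack in the exponent
of the event probabilities. For diagonal Ramsey graphs this slack costs
a power of $n$. Constructive quantum local lemmas such as~\cite{GiSa}
measure the constraints individually, and here there are
$n^{\Theta(\log n)}$ of them. Xin~\cite{Xin} studies the opposite task
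of finding a clique or independent set in a given graph by quantum
queries.

\section{Preliminaries}

\subsection{Cliques near the Threshold}

A graph on $[n]$ is a string $x\in\{0,1\}^M$ with $M=\binom n2$. We also
view it as a set of edges. Logarithms are in base two. Put
$m=\binom k2$, let $c_k(x)$ be the number of $k$-cliques, and write
$\mu_k=\binom nk2^{-m}$ for its mean under $P_0$. Asymptotic statements
hold for all sufficiently large $n$, with the parameters called fixed
held constant.

We say that $(n,k)$ is in the \emph{threshold regime} if
\begin{align}
 n=\Theta(k2^{k/2}).\label{eq:regime}
\end{align}
Since $\mu_k^{1/k}=\Theta(n2^{-k/2}/k)$, this holds whenever
$k\geqslant\frac12\log n$ and $|\log\mu_k|=O(\log n)$. In this regime
$2^k=n^{2+o(1)}$, every quantity $2^{O(k)}$ is polynomial in $n$, and
$\mu_{k-1}/\mu_k=n^{1+o(1)}$. We record the standard second-moment
estimate.

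\begin{lemma}[Clique overlaps]\label{lem:overlap}
Let $R_k$ be the size of the intersection of two independent uniform
$k$-sets. In the threshold regime,
\[
 \Xi_k:=\sum_{i=2}^k\Pr(R_k=i)\,2^{\binom i2}
 \leqslant\frac{1+o(1)}{\mu_k}+n^{-2+o(1)}.
\]
\end{lemma}
\begin{proof}
The $i$th term is at most $(k^22^{(i-1)/2}/n)^i$. This is $n^{-i+o(1)}$
for $i=2,3$ and at most $(n^{-1/2+o(1)})^i$ for $4\leqslant i\leqslant k/2$.
For $i=k-v>k/2$, the term equals
\[
 \mu_k^{-1}\binom kv\binom{n-k}v2^{-v(k+i-1)/2}
 \leqslant\mu_k^{-1}\bigl(n^{-1/2+o(1)}\bigr)^v.
\]
Summing the two ranges proves the bound.
\end{proof}

\subsection{The Sampling Problem}

A vertex set is \emph{$r$-homogeneous} in $x$ if all but at most $r$ of
its internal edge bits are equal. The $0$-homogeneous sets are the
cliques and the independent sets. Let $\mathcal F_r\subseteq\{0,1\}^m$
be the corresponding patterns on a $k$-set, so that
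$|\mathcal F_r|\leqslant2k^{2r}$.

\begin{problem}[Sampling a Graph with Its Cliques]\label{prob}
Given $n$ and $k$, sample $(x,K(x))$, where $x\sim P_0$ and $K(x)$ is the
sorted list of all $r$-homogeneous $k$-sets of $x$.
\end{problem}

\subsection{Block Encodings}

A circuit \emph{block-encodes} a matrix $Y$ with normalization $\alpha$
if fixing some of its input and output qubits leaves the matrix
$Y/\alpha$. We use the following facts~\cite{GSLW,LC}. Block encodings
are efficiently closed under adjoints, products, and sums of
polynomially many terms. Normalizations multiply in a product and add
in a sum. If $Y$ is Hermitian, then $e^{i\theta Y}$ can be implemented
to operator-norm error $\xi$ with $O(1+\alpha|\theta|+\log(1/\xi))$
controlled calls to the encoding and its inverse, and polynomial
overhead. We also need a variant of the usual encoding of a sparse
matrix.

\begin{lemma}[Encoding from labels]\label{lem:labels}
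Let $Y$ have entries in $\{0,\pm1\}$, with rows and columns indexed by
strings of polynomial length. Suppose each nonzero entry $(y,d)$ has a
column label $i\in[s_{\rm c}]$ and a row label $j\in[s_{\rm r}]$, and that
the maps
\[
 (y,d)\mapsto Y_{yd},\qquad(y,d)\mapsto(i,j),\qquad
 (d,i)\mapsto y,\qquad(y,j)\mapsto d
\]
are computable in polynomial time. Then $Y$ has a polynomial-size block
encoding with normalization at most $2\sqrt{s_{\rm c}s_{\rm r}}$.
\end{lemma}
\begin{proof}
Round $s_{\rm c}$ and $s_{\rm r}$ up to powers of two. Consider the
involution that exchanges $(0,d,i)$ with $(1,y,j)$ for each nonzero
entry and fixes all other strings, with zero padding where needed. We
can test whether a label is valid by decoding it and encoding the
result again. The involution is therefore computable in polynomial
time, and so has a reversible circuit with clean ancillas. Starting
from $\ket{0,d}$, prepare a uniform superposition over $i$, apply the
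involution and the sign $Y_{yd}$, and apply Hadamards to $j$. The
amplitude of $\ket{1,y,0}$ is $Y_{yd}/\sqrt{s_{\rm c}s_{\rm r}}$.
\end{proof}

\section{Counting Cliques is Easy on Fourier-Sparse States}
\label{sec:count}

Fix $0<\delta\leqslant1$ and an integer $r\geqslant0$. In this section, in
Section~\ref{sec:list}, and in Appendix~\ref{app}, we assume
Eq.~\eqref{eq:regime} and $\mu_k\leqslant n^{2-\delta}$. Identify
$k$-sets with nonnegative integers of $O(\log^2n)$ bits, and define the
counting operator
\[
 Z\ket{x,z}=\bigl|\{C\in K(x):C<z\}\bigr|\,\ket{x,z}.
\]
We show that $Z$ has an efficient block encoding on a suitable
subspace.

\subsection{Sparse Graphs and Their Cores}

Write $\ket{\hat d}=\mathsf H^{\otimes M}\ket d$ for the Fourier basis,
where $\mathsf H$ is the Hadamard gate and $d$ is again a graph. Set
\[
 t=\lceil2/\delta\rceil,\qquad\Delta=\lceil n^{1-\delta/2}\rceil.
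\]
For a fixed integer $\lambda\geqslant1$, call $d$
\emph{$\lambda$-sparse} if its maximum degree is at most $\lambda\Delta$
and any $t$ distinct vertices have at most $\lambda k$ common neighbors.
This can be tested in polynomial time. Let $\Pi_\lambda$ project the
graph register onto the span of the corresponding vectors
$\ket{\hat d}$.

The operator $Z$ is a sum of terms that each act on the edge qubits of
one $k$-set. Changing edges inside a $k$-set adds at most $k$ vertices
to any neighborhood or common neighborhood. Hence
\begin{align}
 Z\Pi_\lambda=\Pi_{\lambda+1}Z\Pi_\lambda.\label{eq:step}
\end{align}
We will choose $\lambda$ last. Constants hidden in $O(\cdot)$ do not
depend on it, although the required size of $n$ may.

Fix $0<\beta<1/2$ with binary entropy at most $\delta/10$. Then
\[
 \sigma:=\sum_{i\leqslant\beta k}\binom ki
 \leqslant2^{\delta k/10}\leqslant n^{\delta/4}.
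\]
A \emph{core} of $d$ is a set $U$ of at most $k$ vertices, each of which
has at least $\beta k$ neighbors in $U$. The empty set is a core.

\begin{lemma}[Listing cores]\label{lem:cores}
Given a $\lambda$-sparse graph, one can compute in polynomial time a
list of at most $L=n^{O(1)}\lambda^{2k}$ sets that includes every core.
\end{lemma}
\begin{proof}
Put $s=\lceil32t/\beta^2\rceil$ and let $U$ be a nonempty core. Form
$S\subseteq U$ by keeping each vertex independently with probability
$s/k$. A vertex of $U$ has at least $\beta s\geqslant2t$ neighbors in $S$
in expectation. By Chebyshev's inequality, it has fewer than $t$ with
probability at most $4/(\beta s)\leqslant\beta/8$. Two applications of
Markov's inequality give a choice of $S$ with $|S|\leqslant2s$ for which
\[
 U':=\{v\in U:v\text{ has at least $t$ neighbors in }S\}
\]
omits at most $\beta k/2$ vertices of $U$. Every vertex of $U$ then has
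at least $\beta k/2$ neighbors in $U'$.

For any $S$ of size at most $2s$, at most $(2s)^t\lambda k$ vertices of
the graph have $t$ or more neighbors in $S$. For any $U'$ of size at
most $k$, the number of vertices with at least $\beta k/2$ neighbors in
$U'$ is at most
\[
 \lambda k\binom kt\Big/\binom{\lceil\beta k/2\rceil}t
 \leqslant(4/\beta)^t\lambda k,
\]
by double counting $t$-subsets of $U'$ and their common neighbors.
Enumerate $S$, then $U'$ among the first set of candidates, and then $U$
among the second. For $c\geqslant1$, a set of size $ck$ has at most
$(ec)^k$ subsets of size at most $k$. The list therefore has length at
most $(n+1)^{2s}2^{O(k)}\lambda^{2k}$.
\end{proof}

\subsection{Encoding the Counting Operator}

\begin{proposition}[Counting on sparse states]\label{prop:encode}
There is a constant $c_0$ such that, for every fixed $\lambda$, the
operator $\Pi_\lambda Z\Pi_\lambda$ has a uniform polynomial-size block
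encoding with normalization at most $\alpha_\lambda:=n^{c_0}\lambda^{2k}$.
In particular, $\|\Pi_\lambda Z\Pi_\lambda\|\leqslant\alpha_\lambda$.
\end{proposition}
\begin{proof}
The register $z$ is only read. It is carried along in every row and
column index, and we omit it. Let $x_C$ denote the bits inside a $k$-set
$C$, and $x_{\bar C}$ all other bits. Define
\[
 B\ket x=\sum_{C\in K(x),\,C<z}
 \ket C\ket{x_C}\,\mathsf H^{\otimes(M-m)}\ket{x_{\bar C}}.
\]
Then $B^\dagger B=Z$, and
\[
 B\ket{\hat d}=2^{-m/2}\sum_{C<z}\ \sum_{f\in\mathcal F_r}
 (-1)^{\langle f,d_C\rangle}\ket{C,f,d_{\bar C}}.
\]
Thus $2^{m/2}B\Pi_\lambda$, with its columns in the Fourier basis, has
entries in $\{0,\pm1\}$. Its nonzero entries correspond to triples
$(d,C,f)$ with $d$ being $\lambda$-sparse. We divide them into types and
apply Lemma~\ref{lem:labels} to each type.

\emph{Types.}
In the graph $d_C$, repeatedly delete the smallest vertex whose current
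degree is less than $\beta k$. This leaves a core $U$. Reinsert the
deleted vertices in reverse order. Call a reinserted vertex \emph{free}
if it has no neighbor among the vertices already present, and
\emph{attached} otherwise. An attached vertex has fewer than $\beta k$
such earlier neighbors. The type of the entry is $(u,a,b)$, where
$u=|U|$, there are $a$ free vertices, and there are $b$ attached
vertices. Since $u+a+b=k$, there are at most $(k+1)^2$ types.

\emph{Column labels.}
Given $d$, we specify $f$, the first position of $U$ in the list of
Lemma~\ref{lem:cores}, and the set of free vertices. We then name the
attached vertices in order, each as a neighbor of a vertex already
named. This determines $C$ and uses
\[
 s_{\rm c}=|\mathcal F_r|\,L\binom na(k\lambda\Delta)^b
\]
labels.

\emph{Row labels.}
Given $(C,f,d_{\bar C})$, we specify the partition of $C$ into the three
classes, the graph on $U$, and the earlier neighbors of each attached
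vertex. This determines $d_C$ and uses
\[
 s_{\rm r}=3^k\,2^{\binom u2}\sigma^b
\]
labels. Both kinds of label can be computed and decoded in polynomial
time, breaking ties lexicographically.

\emph{Normalization.}
We have $k\lambda\Delta\sigma\leqslant(n-k)/k$, and
$\binom n{i+1}/\binom ni\geqslant(n-k)/k$ for $i<k$. With $v=a+b=k-u$,
this gives $\binom na(k\lambda\Delta\sigma)^b\leqslant\binom nv$. Also
$m-\binom u2\geqslant v(k-1)/2$. Therefore
\[
 2^{-m}s_{\rm c}s_{\rm r}
 \leqslant|\mathcal F_r|\,L\,3^k\,\frac{(n2^{-(k-1)/2})^v}{v!}
 \leqslant|\mathcal F_r|\,L\,3^ke^{O(k)}
 =n^{O(1)}\lambda^{2k},
\]
where the second inequality uses Eq.~\eqref{eq:regime}. Adding the types
encodes $B\Pi_\lambda$ with normalization $n^{O(1)}\lambda^k$.
Multiplying by the adjoint proves the claim.
\end{proof}

\section{Sampling Graphs with Their Cliques}

A known graph has equal weight on all Fourier basis vectors, so
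Proposition~\ref{prop:encode} does not help to find its cliques. We now
show that an algorithm which has learned only $K(x)$ leaves the graph
register almost entirely in the sparse subspace.

\subsection{List States are Fourier-Sparse}\label{sec:list}

A \emph{list state} is a vector
\[
 \ket\psi=2^{-M/2}\sum_x\ket x\otimes\psi(x),
\]
where $\|\psi(x)\|\leqslant1$ and the workspace vector $\psi(x)$ depends
on $x$ only through $K(x)$.

\begin{proposition}[Fourier sparsity]\label{prop:sparse}
There is a constant $c_1$ such that, for every fixed $\lambda\geqslant24$,
every list state satisfies
\[
 \|(I-\Pi_\lambda)\psi\|^2\leqslant(c_1/\lambda)^{12k}.
\]
\end{proposition}
\begin{proof}[Proof sketch]
The Fourier weight on graphs containing an edge set $H$ is the mean
square of a discrete derivative of $\psi$. This derivative vanishes
unless each edge of $H$ lies in a nearly homogeneous $k$-set. A given
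edge lies in such a set with probability about $n^{-\delta}$. We use
this to bound the factorial moments of order $12k$ of degrees and common
neighborhood sizes. Rare dense clusters would dominate these moments,
so we first exclude them by an event that does not involve the
differentiated edges. Appendix~\ref{app} gives the complete proof.
\end{proof}

As $\lambda$ grows, this error falls faster than the normalization
$\alpha_\lambda$ rises. That is what allows us to replace $Z$ by its
restriction.

\begin{lemma}[Simulating the count]\label{lem:simulate}
Let $N_0$ and $1/\xi$ be fixed polynomials in $n$. For $|\theta|\leqslant\pi$
there is a uniform polynomial-size circuit that implements
$e^{i\theta Z}$ to error $\xi$ on every list state supported on graphs
with $|K(x)|\leqslant N_0$.
\end{lemma}
\begin{proof}
Put $\widetilde Z=\Pi_{\lambda+1}Z\Pi_{\lambda+1}$ and
$\alpha=N_0\alpha_{\lambda+2}$. For a state $\psi$ as in the statement,
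write $\psi_0=\Pi_\lambda\psi$ and $\phi=\psi-\psi_0$. By
Eq.~\eqref{eq:step}, we have $Z\psi_0=\widetilde Z\psi_0$ and
$Z^2\psi_0=(\Pi_{\lambda+2}Z\Pi_{\lambda+2})^2\psi_0$. The support
assumption gives $\|Z^2\psi\|\leqslant N_0^2$. Hence
\[
 \|Z\phi\|^2=\langle\phi,Z^2\psi-Z^2\psi_0\rangle
 \leqslant2\alpha^2\|\phi\|.
\]
Since $\|\widetilde Z\phi\|\leqslant\alpha\|\phi\|$ and
$\|\phi\|\leqslant1$, Proposition~\ref{prop:sparse} yields
\begin{align}
 \|(Z-\widetilde Z)\psi\|=\|(Z-\widetilde Z)\phi\|
 \leqslant3\alpha\|\phi\|^{1/2}
 \leqslant3N_0n^{c_0}
 \left(\frac{c_1^3(\lambda+2)^2}{\lambda^3}\right)^k.
 \label{eq:error}
\end{align}
Because $k\geqslant\log n$, a sufficiently large constant $\lambda$ makes
this at most $\xi/(2\pi)$.

For every real $s$, the vector $e^{isZ}\psi$ is again a list state with
the same support. Applying Eq.~\eqref{eq:error} to it gives
\[
 \|(e^{i\theta Z}-e^{i\theta\widetilde Z})\psi\|
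 =\left\|\int_0^\theta
 e^{i(\theta-s)\widetilde Z}(Z-\widetilde Z)e^{isZ}\psi\,ds\right\|
 \leqslant\xi/2.
\]
With $\lambda$ fixed, $\alpha_{\lambda+1}$ is polynomial in $n$.
Proposition~\ref{prop:encode} and Hamiltonian simulation implement
$e^{i\theta\widetilde Z}$ to error $\xi/2$ in polynomial time.
\end{proof}

\subsection{The Sampler}

\begin{theorem}[Sampling a graph with its cliques]\label{thm:main}
Fix $0<\delta\leqslant1$ and integers $r\geqslant0$ and $A\geqslant1$.
Given $2\leqslant k\leqslant n$ with $\mu_k\leqslant n^{2-\delta}$, a
uniform quantum algorithm running in time polynomial in $n$ prepares
\[
 2^{-M/2}\sum_x\ket x\ket{K(x)}
\]
to within Euclidean distance $n^{-A}$. Here a list of more than
$n^{2A+4}$ sets is replaced by an overflow symbol, which happens for at
most an $n^{-2A}$ fraction of graphs. In particular,
Problem~\ref{prob} can be solved to total variation error $2n^{-A}$.
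\end{theorem}
\begin{proof}
If $\mathbb E|K(x)|=|\mathcal F_r|\mu_k\leqslant n^{-2A}/2$, output
$\ket+^{\otimes M}$ and the empty list. This covers all
$k\geqslant3\log n$. Otherwise $\mu_k\geqslant n^{-2A-1}$. Moreover
$k\geqslant\frac12\log n$, because $\mu_2>n^{2-\delta}$ and $\mu_j$
increases for $2\leqslant j\leqslant\frac12\log n$. So we are in the
threshold regime, and $\mathbb E|K(x)|\leqslant n^2$.

Set $N_0=n^{2A+4}$ and let $2^b$ be the least power of two above $N_0$.
Suppose first that the gates $e^{i\theta Z}$, $|\theta|\leqslant\pi$, are
available exactly. They can be controlled, since $Z$ vanishes when
$z=0$. On a graph with $|K(x)|\leqslant N_0$, phase estimation of
$e^{2\pi iZ/2^b}$ with $b$ bits returns $|\{C\in K(x):C<z\}|$ exactly.
Binary search on $z$ then finds the $j$th member of $K(x)$, if it
exists, for each $j\leqslant N_0$. Run this procedure reversibly on
$\ket+^{\otimes M}$, copy the list, and uncompute. It uses a polynomial
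number $Q$ of gates $e^{i\theta Z}$, and no other gate touches the graph
register.

By Markov's inequality, the part of $\ket+^{\otimes M}$ with
$|K(x)|>N_0$ has norm at most $n^{-A-1}$. On the remaining part, every
intermediate state of the exact procedure is a list state supported on
$|K(x)|\leqslant N_0$. Replace each $e^{i\theta Z}$ by the circuit of
Lemma~\ref{lem:simulate} with $\xi=n^{-A-1}/Q$. The errors on the exact
intermediate states add, so the total error is at most
$Q\xi+2n^{-A-1}\leqslant n^{-A}$.
\end{proof}

\begin{corollary}[Maximum cliques]\label{cor:max}
For every fixed $A$, a polynomial-time quantum algorithm samples
$x\sim G(n,1/2)$, together with $\omega(x)$ and all maximum cliques of
$x$, to total variation error $n^{-A}$.
\end{corollary}
\begin{proof}
Let $k$ be the largest integer with $\mu_k\geqslant n^{1/4}$. Then $(n,k)$
is in the threshold regime and $\mu_k\leqslant n^{5/4+o(1)}$. Janson's
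inequality~\cite[Theorem~2.18]{JLR} gives
$\Pr(c_k=0)\leqslant e^{-1/\Xi_k}$, which is at most $e^{-n^{1/4}/2}$ by
Lemma~\ref{lem:overlap}. Apply Theorem~\ref{thm:main} with $\delta=1/2$,
$r=0$, and exponent $A+1$. Every larger clique arises from a listed
$k$-clique by adding vertices one at a time, so we can enumerate them
classically. The expected number of cliques of size at least $k$ is at
most $n^2$. Stopping after $n^{A+3}$ of them adds error at most
$n^{-A-1}$.
\end{proof}

\section{Ramsey Graphs near Spencer's Bound}

The Moser--Tardos algorithm~\cite{MT} starts from a random graph. While
there is a clique or independent set of size $k$, it resamples all
edges inside the first such set. Its cost lies in finding that set. We
show that every set it needs is already in the list $K(x)$ of the
initial graph, for a suitable constant $r$.

\begin{theorem}[Ramsey graphs in quantum polynomial time]\label{thm:ramsey}
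Fix $0<\gamma<1$ and an integer $A\geqslant1$, and let
\[
 n=\left\lfloor(1-\gamma)\frac{\sqrt2}{e}\,k2^{k/2}\right\rfloor.
\]
A uniform quantum algorithm running in time polynomial in $n$ outputs an
$n$-vertex graph that, with probability at least $1-n^{-A}$, has no
clique or independent set of size $k$.
\end{theorem}
\begin{proof}
We have $\mu_k\leqslant(en/k)^k2^{-m}\leqslant(2-2\gamma)^k\leqslant
n^{2-\delta}$ for some fixed $0<\delta\leqslant1$. A $k$-set is
$0$-homogeneous with probability $p=2^{1-m}$. It shares an edge with at
most $D=m\binom{n-2}{k-2}$ sets, itself included, and
$pD\leqslant n^{-\delta+o(1)}$.

Each resampling has a \emph{witness tree}. Its root is labelled by the
resampled set. The earlier resamplings are scanned backwards, and each
one that shares an edge with a node of the tree is attached below a
deepest such node. In particular, the tree contains every earlier
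resampling that shares an edge with the root. By
\cite[Lemma~2.1]{MT}, a given tree with $s$ nodes occurs with
probability at most $p^s$.

There are at most $4^s\binom nkD^{s-1}$ trees with $s$ nodes. For
$s_0=\lceil2(A+3)/\delta\rceil$, a tree with more than $s_0$ nodes
therefore occurs with probability at most
\[
 8\mu_k\sum_{s>s_0}(4pD)^{s-1}\leqslant n^{-A-1}.
\]
Next put $j=A+6$. A child is specified by a pair of vertices in its
parent and $k-2$ further vertices. If it shares at least $j$ vertices
with the root, then $j-2$ of the further vertices lie in the root. This
leaves at most $D(k^2/n)^{j-2}$ choices. A tree with at most $s_0$ nodes
and such a non-root node thus occurs with probability at most
\[
 8\mu_k\sum_{s\leqslant s_0}s(4pD)^{s-1}(k^2/n)^{j-2}\leqslant n^{-A-1}.
\]

Suppose neither kind of tree occurs. Then no set is resampled twice, so
the process terminates. When a set is resampled, at most
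$r=s_0\binom j2$ of its edges have been resampled before. It is
$0$-homogeneous at that moment, so it was $r$-homogeneous in the
initial graph.

Use Theorem~\ref{thm:main} with this $r$ and exponent $A+1$ to sample
$(x,K(x))$. Run Moser--Tardos from $x$ for at most $|K(x)|$ steps,
searching only the sets in $K(x)$. Outside the two events above, this
process makes the same choices as the unrestricted one and ends at the
same graph. The total failure probability is at most $4n^{-A-1}$.
\end{proof}

\section{Classical Sampling is Hard}

A classical sampler has random seeds, and many seeds leading to the
output $(y,\omega(y))$ are evidence for the clique number of $y$. This
gives certificates near size $2\log n$. We transfer them to size
$n^{1/2-\varepsilon}$ by subsampling and embedding, in the manner of
Hirahara and Shimizu~\cite{HiSh}.

\begin{theorem}[Certificates from a classical sampler]\label{thm:hard}
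For every $0<\varepsilon<1/2$ there is $\eta>0$ with the following
property. Suppose polynomial-size randomized circuits sample
$(x,\omega(x))$, with $x\sim G(n,1/2)$, to total variation error $\eta$
for all large $n$. Then, for planted size
$\kappa=\lfloor n^{1/2-\varepsilon}\rfloor$, polynomial-size
nondeterministic circuits accept $P_0$ with probability $1-o(1)$ and
$P_1$ with probability $o(1)$.
\end{theorem}
\begin{proof}
Choose $1/2<\gamma<1$ so close to one that
\[
 c:=\frac2{\ln2}\Bigl(\ln\frac1\gamma-1+\gamma\Bigr)<\frac12-\varepsilon,
\]
and set $\mu_*=(1-\gamma)/20$ and $\eta=\mu_*/1000$. Let $N_k$ be the
largest $N$ with $\binom Nk2^{-\binom k2}\leqslant\mu_*$, so that
$N_k\sim k2^{k/2}/(e\sqrt2)$. Given $n$, take the least $k$ with
$N:=N_k\geqslant n$. Then $N\leqslant2n$, and $(N,k)$ is in the threshold
regime. In this proof $\mu_j$, $R_j$, and $\Xi_j$ refer to $N$ vertices,
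so $\mu_k=(1-o(1))\mu_*$. Let $Q_j$ be $G(N,1/2)$ with a planted
$j$-clique.

\emph{Step 1: A test at the threshold.}
Let $q(y)$ be the probability that the sampler outputs the $N$-vertex
graph $y$ with a claimed clique number below $k$. Then
\begin{align}
 \sum_y\bigl|q(y)-Q_0(y)\mathbf1[\omega(y)<k]\bigr|\leqslant2\eta.
 \label{eq:close}
\end{align}
By Goldwasser and Sipser~\cite{GoSi}, the following promise problem is
in $\mathrm{AM}$: accept if a given circuit outputs $1$ with probability
at least $2\theta$, and reject if it does so with probability at most
$\theta$. After amplification and fixing of Arthur's coins, it has
polynomial-size nondeterministic circuits. We obtain such a circuit
whose accepted set $\mathcal A$ contains every $y$ with
$q(y)\geqslant\frac23Q_0(y)$ and no $y$ with $q(y)\leqslant\frac13Q_0(y)$.
By Eq.~\eqref{eq:close}, $\mathcal A$ differs from $\{\omega<k\}$ on a
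set of $Q_0$-measure at most $6\eta$.

Write $a_j=Q_j(\mathcal A)$. Then
$a_0\geqslant1-\mu_*-6\eta\geqslant1-2\mu_*$. The likelihood ratio
$Q_j/Q_0=c_j/\mu_j$ has second moment
$\mathbb E\,2^{\binom{R_j}2}\leqslant1+\Xi_j$. Cauchy--Schwarz and
Lemma~\ref{lem:overlap} give
\[
 a_k\leqslant\sqrt{6\eta(1+\Xi_k)}\leqslant\sqrt{12\eta/\mu_*}<\tfrac18.
\]
The second moment is nondecreasing in $j$, and $\mu_{k-1}=N^{1+o(1)}$.
Hence
\[
 |a_j-a_0|\leqslant\sqrt{\Xi_{k-1}}\leqslant n^{-1/2+o(1)}
 \qquad(j<k).
\]
For $j>k$ we use only $a_j-a_0\leqslant2\mu_*$.

\emph{Step 2: Shrinking the planted clique.}
Given a graph $x$ on $[n]$, retain each vertex independently with
probability $\rho=\gamma k/\kappa$. Form a graph on $[N]$ by copying the
bits between retained vertices and drawing all other bits afresh.
Permute its vertices uniformly to obtain $y$, and put
$F(x)=\Pr(y\in\mathcal A)$. Under $P_0$ the mean of $F$ is $a_0$. Under
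planting at any fixed location it is $\mathbb E\,a_J$, where
$J\sim\operatorname{Bin}(\kappa,\rho)$. Since $k^2=o(\kappa)$,
\[
 p:=\Pr(J=k)=(1+o(1))\,e^{-\gamma k}\frac{(\gamma k)^k}{k!}
 =n^{-c+o(1)}.
\]
For $j\geqslant k$ we have $\Pr(J=j+1)\leqslant\gamma\Pr(J=j)$, so
$\Pr(J>k)\leqslant p/(1-\gamma)$. Consequently,
\[
 \mathbb E\,a_J-a_0
 \leqslant n^{-1/2+o(1)}-p\Bigl(1-2\mu_*-\frac18\Bigr)
 +\frac{2\mu_*p}{1-\gamma}
 \leqslant-\frac p2.
\]

\emph{Step 3: Concentration.}
Under the null, or under planting at a fixed location, the unplanted
bits of $x$ are independent and uniform. Expand $F$ in Fourier
characters of these bits. Write $F=\mathbb E_SF_S$, where $S$ is the
retained set and $F_S\in[0,1]$ depends only on the bits inside $S$. For
$d\ne\emptyset$, the coefficient $\widehat F_S(d)$ vanishes unless $S$
contains all endpoints of $d$. This has probability at most $\rho^2$, so
$\widehat F(d)^2\leqslant\rho^2\,\mathbb E_S\widehat F_S(d)^2$. Summing
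over $d$ gives $\operatorname{Var}F\leqslant\rho^2$, which is $o(p^2)$
because $c<1/2-\varepsilon$. With probability $1-o(1)$, therefore,
$F(x)\geqslant a_0-p/8$ under $P_0$ and $F(x)\leqslant a_0-3p/8$ under
$P_1$.

\emph{Step 4: The circuit.}
By Hoeffding's inequality and a union bound over $x$, we can fix
$O(n^2/p^2)$ outcomes of the randomness in Step~2 such that, for every
$x$, the fraction of the resulting graphs in $\mathcal A$ is within
$p/16$ of $F(x)$. The circuit guesses witnesses of membership in
$\mathcal A$ for at least an $a_0-p/4$ fraction of these graphs and
checks them.
\end{proof}

\begin{corollary}[Conditional quantum advantage]
Assume Conjecture~\ref{conj}. Then $(x,\omega(x))$ can be sampled to any
fixed inverse-polynomial error in quantum polynomial time, but not to
some constant error by polynomial-size classical circuits. In
particular, $\mathrm{SampBPP}\ne\mathrm{SampBQP}$ and
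$\mathrm{FBPP}\ne\mathrm{FBQP}$.
\end{corollary}
\begin{proof}
Combine Corollary~\ref{cor:max} with Theorem~\ref{thm:hard}. The output
law of the quantum sampler with $A=1$ is a problem in
$\mathrm{SampBQP}$ that is not in $\mathrm{SampBPP}$. The two sampling
classes coincide if and only if the two search classes
do~\cite{Aaronson}.
\end{proof}

\section{Conclusion}

A quantum computer can learn all maximum cliques of a random graph,
provided it does so before reading the edges. This gives a sampler that
has no efficient classical counterpart under nondeterministic
planted-clique hardness. It also gives a polynomial-time construction of
Ramsey graphs arbitrarily close to Spencer's bound.

These results do not detect a planted clique in a given classical
graph, and they are consistent with that problem being hard for quantum
computers. The speedup is at most quasipolynomial, since both tasks can
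be done classically in time $n^{O(\log n)}$. The degrees of our
polynomials are large, and we know no efficient way to verify the
outputs.

\subsection{Open directions}

\paragraph{Weaker assumptions.}
Does the classical lower bound follow from the usual planted clique
conjecture? An intermediate goal is to assume only that random graphs
have no short certificates of being clique-free that are sound on every
input.

\paragraph{Other random structures.}
The algorithm needs events whose Fourier supports reveal their
locations. Low-weight words in a random linear code have this property,
which suggests sampling a code together with its minimum distance. The
gap to known classical algorithms would then be exponential.

\appendix

\section{Fourier Sparsity: Proofs}\label{app}

We prove Proposition~\ref{prop:sparse} in four steps. We express Fourier
weight through derivatives, exclude dense clusters, count the
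configurations on which a derivative is nonzero, and apply Markov's
inequality. Probabilities refer to $x\sim P_0$. Set
\[
 g=12k,\qquad\ell=\lceil k^{1/4}\rceil,
\]
and fix a vertex set $T$ of size $\tau\in\{1,t\}$.

\paragraph{Step 1: Derivatives.}
The projector onto Fourier basis vectors $\ket{\hat d}$ with $e\in d$
acts on the function $x\mapsto\psi(x)$ by
\[
 (D_e\psi)(x)=\tfrac12\bigl(\psi(x)-\psi(x\oplus e)\bigr).
\]
For an edge set $H$, put $D_H=\prod_{e\in H}D_e$. The Fourier weight on
graphs containing $H$ is $\mathbb E_x\|D_H\psi(x)\|^2$, and
$\|D_H\psi(x)\|\leqslant1$ for every $x$.

Call a set \emph{$r$-homogeneous off $H$} if all but at most $r$ of its
internal bits outside $H$ are equal. Say that $H$ is \emph{covered} in
$x$ if each of its edges lies in a $k$-set that is $r$-homogeneous off
$H$. Suppose some $e\in H$ lies in no such set. Then
$K(x')=K(x'\oplus e)$ for every $x'$ that agrees with $x$ outside $H$,
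so $D_H\psi(x)=0$. Every list state therefore satisfies
\begin{align}
 \|D_H\psi(x)\|^2\leqslant\mathbf1[H\text{ is covered in }x].
 \label{eq:derivative}
\end{align}

\paragraph{Step 2: Excluding dense clusters.}
A \emph{trace} is an $r$-homogeneous subset of $[n]\setminus T$ whose
size lies between $k-\tau$ and $k-1$. The \emph{closure}
$\operatorname{cl}(S)$ of a trace $S$ is the union of all traces that
share more than $\ell$ vertices with $S$. Let $\mathcal O_T$ be the event
that
\begin{enumerate}
\item any two traces share at most $\ell$ or at least $k-\ell$ vertices,
and
\item every closure has at most $2k$ vertices.
\end{enumerate}
Traces, closures, and $\mathcal O_T$ depend only on the edges disjoint
from $T$.

\begin{lemma}\label{lem:clusters}
The event $\mathcal O_T$ fails with probability $n^{-\omega(1)}$.
\end{lemma}
\begin{proof}
The expected number of traces is $n^{O(1)}$. Fix a set $S$ and condition
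on internal bits that make it a trace. The expected number of traces of
size $s$ that meet $S$ in $i=s-v$ vertices is at most
\[
 2^k\binom nv\,2k^{2r}\,2^{-v(s+i-1)/2}
 \leqslant2^{O(k)}\,\frac{(n2^{-(s-1)/2})^v}{v!}\,2^{-iv/2}
 \leqslant2^{O(k)-iv/2},
\]
by Eq.~\eqref{eq:regime}. If $\ell<i<k-\ell$, then $iv=\Omega(\ell k)$.
So the first condition fails with probability $n^{-\omega(1)}$.

When the first condition holds, each $w\in\operatorname{cl}(S)\setminus S$
lies in a trace containing all but at most $\ell$ vertices of $S$. Then
all but at most $\ell+r$ of the bits between $w$ and $S$ are equal. For
fixed $S$ and $w$, this last event has probability at most
$2(k+1)^{\ell+r}2^{-(k-t)}=n^{-2+o(1)}$. These events are independent
over $w$ and independent of the bits inside $S$. The probability that
$k$ of them occur is at most $(n^{-1+o(1)})^k$. Multiplying by the
expected number of traces completes the proof.
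\end{proof}

\paragraph{Step 3: Counting covered bicliques.}
For a tuple $V=(v_1,\ldots,v_g)$ of distinct vertices outside $T$, let
$H_V$ be the set of all edges between $T$ and $V$.

\begin{lemma}\label{lem:bicliques}
For some $a_\tau=n^{o(1)}(n^{1-\delta\tau}+n^{-\delta})$,
\[
 \Sigma_\tau:=\sum_V\Pr(\mathcal O_T\text{ holds and }H_V\text{ is covered})
 \leqslant2^{(t+1)g}\sum_{s=1}^ga_\tau^s\,(2tks)^{g-s}.
\]
\end{lemma}
\begin{proof}
\emph{Choosing witnesses.}
Suppose $x\in\mathcal O_T$ and $H=H_V$ is covered. For each edge
$uv\in H$ with $u\in T$, choose a covering set $C_{uv}$. Every edge of
$H$ meets $T$, so $C_{uv}\setminus T$ is a trace.

We scan $v_1,\ldots,v_g$ and build a sequence of $k$-sets called
\emph{witnesses}. For each witness $C$, the set $C\setminus T$ will be a
trace. Call the current vertex $v$ \emph{old} if it lies in
$\operatorname{cl}(C\setminus T)$ for an earlier witness $C$, and
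\emph{new} otherwise. An old vertex adds no witness. For a new vertex,
put $S_u=C_{uv}\setminus T$ for $u\in T$. Each $S_u$ contains $v$, so it
shares at most $\ell$ vertices with each earlier witness. There are two
cases.
\begin{enumerate}
\item[(a)] The traces $S_u$ pairwise share at most $\ell$ vertices. Add
all $\tau$ sets $C_{uv}$ as witnesses.
\item[(b)] We have $|S_u\cap S_{u'}|\geqslant k-\ell$ for some $u\ne u'$.
Add one witness $C$ containing $u$, $u'$, and $v$. If $u'\in C_{uv}$,
take $C=C_{uv}$. Otherwise obtain $C$ from $C_{uv}$ by replacing a vertex
of $S_u\setminus\{v\}$ with $u'$.
\end{enumerate}
In case (b), $C\setminus T$ is a subset of $S_u$ of size at least
$k-\tau$, so it is a trace. The sets $C_{uv}$ and $C_{u'v}$ have the same
majority bit off $H$, because they share more than $2r$ pairs outside
$H$. At most $\ell$ vertices of $C_{uv}$ lie outside $S_{u'}$. Hence $C$
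is $r'$-homogeneous off $H$, where $r'=2r+\ell$.

Suppose there are $s$ new vertices. Then $s\geqslant1$, since $v_1$ is
new. We obtain witnesses $C_1,\ldots,C_q$ with $q\leqslant ts$, any two
of which share at most $\ell+t$ vertices. For each $C_i$ there is a
pattern $f_i\in\mathcal F_{r'}$ that agrees with $x$ on
$\binom{C_i}2\setminus H$. Note that $|\mathcal F_{r'}|=n^{o(1)}$.

\emph{Summing over old vertices.}
Fix the positions of the new vertices, in at most $2^g$ ways. Also fix
the new vertices, their cases, the witnesses, and the patterns. Write
$J=\bigcup_i\binom{C_i}2=J'\cup J''$, where $J'$ consists of the pairs
disjoint from $T$ and $J''$ of those meeting $T$.

First expose all bits disjoint from $T$. They agree with the patterns on
$J'$ with probability at most $2^{-|J'|}$. They also determine the
closures, so on $\mathcal O_T$ there are at most $(2tks)^{g-s}$ choices
for the old vertices. Each choice determines $H$, which has at most $tg$
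edges. The remaining bits then agree with the patterns on
$J''\setminus H$ with probability at most $2^{tg-|J''|}$. The fixed data
thus contribute at most
\begin{align}
 2^{tg}(2tks)^{g-s}\,2^{-|J|}\label{eq:record}
\end{align}
to $\Sigma_\tau$.

\emph{Summing over witnesses.}
Let $W_i=C_1\cup\cdots\cup C_{i-1}$ and $w_i=|C_i\cap W_i|$. The number of
pairs of $C_i$ that lie in an earlier witness is at most
\[
 \min\{w_i^2,\ tg(\ell+t)^2\}\leqslant w_i(\ell+t)\sqrt{tg}.
\]
Put $\zeta=2^{(\ell+t)\sqrt{tg}}=2^{O(k^{3/4})}=n^{o(1)}$. Then
\[
 2^{-|J|}\leqslant\prod_{i=1}^q2^{-m}\zeta^{w_i}.
\]
From here on we drop the restriction on pairwise intersections. A
uniform $k$-set through a given pair $P$ contains a given set $Y$
disjoint from $P$ with probability at most $(k/n)^{|Y|}$. For any $W$
with $|W|\leqslant tgk$, this gives
\[
 |\mathcal F_{r'}|\sum_{C\supseteq P}2^{-m}\zeta^{|C\cap W|}
 \leqslant|\mathcal F_{r'}|\,2^{-m}\binom{n-2}{k-2}\zeta^2
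 \Bigl(1+\frac{\zeta k}n\Bigr)^{|W|}
 \leqslant n^{-\delta+o(1)},
\]
where we used $\mu_k\leqslant n^{2-\delta}$.

In case (a), we choose $v$ in at most $n$ ways and then $\tau$ witnesses
through the pairs $\{u,v\}$. This contributes $n^{1-\delta\tau+o(1)}$. In
case (b), we choose $\{u,u'\}$ in at most $t^2$ ways, one witness through
this pair, and then $v$ among its $k$ vertices. This contributes
$n^{-\delta+o(1)}$. Both bounds are uniform in the earlier choices.
Summing from the last new vertex to the first gives $a_\tau^s$. Together
with Eq.~\eqref{eq:record}, this proves the lemma.
\end{proof}

\paragraph{Step 4: Degrees and common neighborhoods.}
\begin{proof}[Completion of the proof of Proposition~\ref{prop:sparse}]
Let $\psi_T(x)=\psi(x)\mathbf1[x\in\mathcal O_T]$, and let $\nu_T(d)$ be
the squared norm of its component on $\ket{\hat d}$. By
Lemma~\ref{lem:clusters}, $\|\psi-\psi_T\|^2=n^{-\omega(1)}$. The event
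$\mathcal O_T$ does not involve the edges of $H_V$, so its indicator
commutes with $D_{H_V}$.

Let $L_T(d)$ be the number of common neighbors of $T$ in $d$. The
falling factorial $(L_T(d))_g$ counts the tuples $V$ with
$H_V\subseteq d$. By Eq.~\eqref{eq:derivative},
\[
 \sum_d\nu_T(d)\,(L_T(d))_g
 =\sum_V\mathbb E_x\|D_{H_V}\psi_T(x)\|^2\leqslant\Sigma_\tau.
\]

For $\tau=1$, both $a_1$ and $2tkg$ are at most $n^{1-\delta+o(1)}$.
Lemma~\ref{lem:bicliques} gives $\Sigma_1\leqslant(n^{1-\delta+o(1)})^g$,
and therefore
\[
 \nu_T(L_T>\Delta)\leqslant\frac{\Sigma_1}{(\Delta/2)^g}=n^{-\omega(1)}.
\]
For $\tau=t$, we have $a_t\leqslant n^{-\delta/2}$, since
$\delta t\geqslant2$. Because $g=O(\log n)$, every $s\geqslant1$ satisfies
\[
 s^gn^{-\delta s/2}\leqslant\Bigl(\frac{2g}{\delta\ln n}\Bigr)^g=2^{O(g)}.
\]
Hence $\Sigma_t\leqslant(c_2k)^g$ for a constant $c_2$. For
$\lambda\geqslant24$ we have $\lambda k-g\geqslant\lambda k/2$, so
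\[
 \nu_T(L_T>\lambda k)\leqslant\frac{\Sigma_t}{(\lambda k/2)^g}
 \leqslant\Bigl(\frac{2c_2}\lambda\Bigr)^g.
\]

The weight of $\psi$ on any set of Fourier basis vectors is at most
twice the weight of $\psi_T$ there, plus $2\|\psi-\psi_T\|^2$. A union
bound over all $T$ of size $1$ or $t$ gives
\[
 \|(I-\Pi_\lambda)\psi\|^2
 \leqslant2n^t(2c_2/\lambda)^g+n^{-\omega(1)}.
\]
For fixed $\lambda$ the first term is at least an inverse polynomial, so
it eventually dominates the second. Since $n^t=2^{O(g)}$, the sum is at
most $(c_1/\lambda)^g$ for a constant $c_1$ independent of $\lambda$.
\end{proof}

\end{document}
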